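# Second-Order Minimum Energy for Non-FIFO Packets: General Bounds and an Exact Formula for Distinct Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least energy with which a fixed set of packets can be delivered over an additive white Gaussian noise (AWGN) channel without feedback. The arrival instants and deadlines are arbitrary and known in advance, and every causal code is allowed. Sizes and times are scaled by $n$, and the error probability $\varepsilon$ tends to zero subexponentially. To first order, the answer is the energy of the optimal fluid schedule. We prove that the excess energy, divided by $\sqrt{2n\ln(1/\varepsilon)}$, lies asymptotically between $\gamma\Gamma$ and $\Gamma$, where $\Gamma$ is an explicit weighted sum of lengths of taut strings in a Euclidean space. If packets with different deadlines have different fluid rates, then $\gamma=1$. The formula is then exact for any order of the deadlines, any number of pending packets and any signal-to-noise ratio (SNR). For every other instance, $\gamma>0.96$ when the SNR is at most 0 dB, and $\gamma\to1$ as the SNR tends to zero. The code splits the channel into layers with almost no loss in dispersion and joins the layers by parity checks taken from a flow network.

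## I. Introduction

Transmission power is a convex function of rate, so a transmitter saves energy by sending as slowly as its deadlines permit. In [1], this observation led to the lazy scheduler for a common deadline. In [2], it led to a taut-string rule for First-In-First-Out (FIFO) packets. Zhou and Liu [3] considered a non-FIFO packet, such as a heartbeat, which is due before an earlier arrival. They split the earlier packet and found the best split factor. Arbitrary deadlines are treated in [4], by a method equivalent to the critical-interval algorithm of Yao, Demers and Shenker [5].

These works treat data as a fluid and price it by Shannon's formula, so splitting a packet costs nothing. A real codeword needs a safety margin of the order of the square root of its length [6]–[8]. Each separately coded fragment pays its own margin, while joint coding can share one margin among several fragments. Deadlines limit this sharing, and the fluid model does not say by how much.

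Several works address parts of this question. In [9], FIFO packets are scheduled with one finite-length codeword each. Lee, Tan and Khisti [10], [11] found the moderate deviations constant of a periodic FIFO stream over a symmetric discrete channel. Different decoding times are studied to first order in [12], and finite-length schemes for two messages are given in [13], [14]. None of these determines the minimum energy over all codes for a general pattern of arrivals and deadlines.

In this paper we bound the second-order term of that minimum for every pattern. The bounds meet whenever packets with different deadlines have different fluid rates. Otherwise their ratio is an explicit function of the SNR that tends to one at low SNR, and we do not determine the exact constant. The proof has three parts.

1. We split a Gaussian channel into superposition layers [15] that carry almost equal shares of its random fluctuation (Lemma 2). The standard deviations of the layers then add up to about that of the channel, whereas under time division the variances add up.
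2. We construct one linear code on the layers that gives every critical interval its required margin at once (Lemma 3). Its decoder chooses the split factors after seeing the channel output. We use Ishikawa's representation of convex functions by cuts [16] and algebraic network coding [17].
3. For the converse, we perturb the noise in directions that the receiver can cancel after each deadline (Lemma 7). Feeding decoded messages forward under a worse channel is an idea from [18], [11]. The directions come from Duncan's relation between information and filtering [19].

## II. System Model

### A. Data Flow Model

There are $N$ packets. Packet $i$ has size $B_i>0$ in nats, arrival instant $t_{a,i}$ and deadline $t_{d,i}>t_{a,i}$. These attributes are known in advance, and no order among them is assumed. The open interval $(t_{a,i},t_{d,i})$ is the *life time* of the packet. Periods in which no packet is alive are removed from the time axis.

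The arrival instants and deadlines cut time into *epochs* $1,\dots,M$ of lengths $\ell_1,\dots,\ell_M$. A packet *has deadline $d$* if it is due at the end of epoch $d$.

### B. Transmission Model

At scale $n$, packet $i$ is a uniform message with $\lceil e^{nB_i}\rceil$ values, and the messages are independent. Epoch $k$ has $n_k=\lfloor n\ell_k\rfloor$ channel uses, and
$$Y_k=X_k+Z_k,\qquad Z_k\sim\mathcal N(0,I_{n_k}),$$
with independent noise. The input $X_k$ is any function of the packets that have arrived by the start of epoch $k$. A packet with deadline $d$ is decoded from $Y_1,\dots,Y_d$.

The capacity, its inverse and the dispersion [6] are
$$C(P)=\tfrac12\ln(1+P),\qquad f(r)=e^{2r}-1,\qquad V(P)=\frac{P(P+2)}{2(1+P)^2}.$$

### C. Problem Formulation

Let $E^*(n,\varepsilon)$ be the infimum of the numbers $E$ for which some code has $\sum_k\|X_k\|^2\le E$ for all messages and decodes all packets correctly with probability at least $1-\varepsilon$. We fix the instance and let $\varepsilon=\varepsilon_n$ satisfy
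$$L:=\ln(1/\varepsilon_n)\to\infty,\qquad L/n\to0. \tag{1}$$
We write $\rho=\sqrt{2nL}$. Note that $\sqrt n+L=o(\rho)$ and $\rho=o(n)$.

## III. The Proposed Offline Strategy

### A. The Optimal Fluid Schedule

A *fluid schedule* divides each packet among the epochs of its life time. Let $x_{kd}$ be the amount of data with deadline $d$ sent in epoch $k$. The rate of epoch $k$ is $r_k=\sum_dx_{kd}/\ell_k$. Let $E_0$ be the minimum of $\sum_k\ell_kf(r_k)$.

By strict convexity, all optimal schedules have the same rates, and $r_k$ denotes these from now on. An optimal schedule serves each packet only in the slowest epochs of its life time, since otherwise moving some data would save energy. We call the rate of those epochs the *rate of the packet*. In particular, every $r_k$ is positive. Put
$$P_k=f(r_k),\qquad \lambda_k=f'(r_k)=2(1+P_k).$$

**Definition 1.** For $\lambda>0$, take the union of the life times of the packets whose rate $r$ satisfies $f'(r)\ge\lambda$. Its connected components, viewed as sets of epochs, are *critical intervals*. The weight $\pi_I$ of a critical interval $I$ is the measure of the set of $\lambda$ for which $I$ is a component.

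Epoch $k$ is covered exactly when $\lambda\le\lambda_k$. Hence
$$\lambda_k=\sum_{I\ni k}\pi_I. \tag{2}$$
Also, an optimal schedule serves a packet in $I$ if and only if the life time of the packet lies in $I$.

**Definition 2.** Epoch $k$ is *shared* if two packets with different deadlines are alive in it and both have rate $r_k$.

### B. The Second-Order Energy

For weights $v_{kd}\ge0$, $k\le d$, and a set $I$ of epochs, define
$$\kappa_I(v)=\min_{y\ge0}\ \frac12\Big(\sum_{t=1}^My_t+\sum_{k\in I}\sum_{d\ge k}\frac{v_{kd}}{y_k+\dots+y_d}\Big), \tag{3}$$
where $0/0=0$. Lagrange duality, with multipliers $y_t/2$, gives
$$\kappa_I(v)=\max\Big\{\sum_{k\in I}\sum_{d\ge k}v_{kd}\omega_{kd}\ :\ \sum_{k\in I,\ k\le t\le d}v_{kd}\omega_{kd}^2\le1\ \text{ for all }t\Big\}. \tag{4}$$

To an optimal fluid schedule $x$ we attach the weights
$$v_{kd}(x)=x_{kd}V(P_k)/r_k.$$
From now on, $x$ is the schedule that runs at the rates $r_k$ and serves the earliest deadline first (EDF), and $v=v(x)$.

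**Lemma 1.** *The schedule $x$ is optimal. For every optimal fluid schedule $x'$ and every critical interval $I$, we have $\kappa_I(v(x'))\ge\kappa_I(v)$.*

**Proof:** See Appendix A. $\square$

Define
$$\Gamma=\sum_{I\text{ critical}}\pi_I\,\kappa_I(v),\qquad \gamma=\min_{k\text{ shared}}\sqrt{\frac{2r_k}{\sinh 2r_k}},$$
with $\gamma=1$ if no epoch is shared.

**Theorem 1.** *For every instance and every sequence $\varepsilon_n$ satisfying (1),*
$$\gamma\,\Gamma\le\liminf_{n\to\infty}\frac{E^*(n,\varepsilon_n)-nE_0}{\rho}\le\limsup_{n\to\infty}\frac{E^*(n,\varepsilon_n)-nE_0}{\rho}\le\Gamma .$$
*If no epoch is shared, and in particular if packets with different deadlines have different rates, then*
$$E^*(n,\varepsilon_n)=nE_0+(\Gamma+o(1))\sqrt{2n\ln(1/\varepsilon_n)} .$$

If $P_k\le1$ in all shared epochs, then $\gamma\ge\sqrt{(4\ln2)/3}>0.96$. At low SNR, $\gamma=1-O(\max_kP_k^2)$.

The exact case occurs for every pattern of life times with distinct arrival instants. Give each epoch to the latest arrival alive in it, and choose any packet rates that increase strictly with the arrival order. Each packet is then served in its slowest epochs, so the schedule is optimal. The resulting packet sizes form an open set.

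### C. String Visualization

Call a pair $c=(k,d)$ with $x_{kd}>0$ a *slot*. It is *pending* at $t$ if $k\le t\le d$. Take a box with one side of length $\sqrt{v_c}$ for each slot in $I$. Join two opposite corners by a string of $M$ straight pieces, where piece $t$ may move only along the slots pending at $t$. Then $\kappa_I(v)$ is the length of the string pulled tight.

Indeed, by the Cauchy–Schwarz inequality, every value in (4) is a lower bound on the length. Conversely, let piece $t$ cover the fraction $y_t/(y_k+\dots+y_d)$ of each pending side. By the arithmetic–geometric mean inequality, the length is at most the objective in (3). These fractions play the role of the split factor of [3].

### D. The Proposed Code

Slot $c=(k,d)$ receives $\lfloor nx_c/r_k\rfloor$ channel uses of epoch $k$. We divide it into $J$ layers by the following lemma.

**Lemma 2.** *Let $P>0$, $J\ge1$ and $\eta>0$. There are an integer $m$, a vector $X\sim\mathcal N(0,PI_m)$ and random variables $U_0,\dots,U_J$ such that $U_0$ is constant, $U_{j-1}$ is a function of $U_j$, and $X$ is a function of $U_J$. With $Y=X+Z$ and $Z$ independent standard noise, the variables*
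$$\iota_j=\ln\frac{p(Y|X)}{p(Y|U_j)}$$
*have finite exponential moments near zero and satisfy*
$$\operatorname{Var}\big(\iota_j-(1-j/J)\iota_0\big)\le\eta^2m .$$

**Proof:** See Appendix B. $\square$

Layer $j$ has information density $\iota_{j-1}-\iota_j$. The means of these densities add up to $mC(P)$. For small $\eta$ each density is nonconstant, so each mean is positive.

A *state* is a vector $u$ with $u_c\in\{0,1/J,\dots,1\}$. It declares the last $Ju_c$ layers of slot $c$ *undecoded* and the others *decoded*. It is a *$t$-state* if $u_c=0$ whenever $d<t$, and $u_c=1$ whenever $k>t$. For $u$ with entries in $[0,1]$, put
$$F(u)=\kappa_{\{1,\dots,M\}}\big((v_cu_c^2)_c\big),\qquad \|u\|_v^2=\sum_cv_cu_c^2 .$$

**Lemma 3.** *For every $\beta>0$ there are integers $J$ and $A$, a finite field $\mathbb F_q$, and a matrix $H_0$ over $\mathbb F_q$ with one group of columns for each layer of each slot, with the following properties. Let $A\,G(u)$ be the rank of the columns of the layers undecoded in $u$. For every $t$ and every $t$-state $u$:*

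*(a) $G(u)=F(u)+O(\beta)$, where the constant depends only on the instance.*

*(b) If $u_c>0$ for some slot with deadline $t$, then there is a $t$-state $u'\le u$ with*
$$G(u)-G(u')\ge\|u-u'\|_v+\beta/2 .$$

**Proof:** See Appendix C. $\square$

Fix $\beta\in(0,1)$ and apply Lemma 3. Then apply Lemma 2 to each slot, with $P=P_k$ and a sufficiently small $\eta$. Choose $\tau=\tau_n$ with $\sqrt n+L\ll\tau\ll\rho$.

*1) Parity checks.* Let $H$ be block diagonal with $\lceil\rho/(A\ln q)\rceil$ copies of $H_0$. We count each $q$-ary coordinate as $\ln q$ nats. The rank associated with a state $u$ is then $\rho_1G(u)$, where $\rho_1=\rho+O(1)$.

In each epoch $k$, choose a basis of its columns modulo the columns of later epochs. Call the chosen coordinates *parity coordinates*, and let $\mu_c$ be their size in slot $c$. Their total size in epoch $k$ is
$$\mu_k=\rho_1\big[G(\mathbf 1_{\ge k})-G(\mathbf 1_{>k})\big], \tag{5}$$
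where $\mathbf 1_{\ge k}$ is the indicator of the slots in epochs $k,\dots,M$. Both vectors in (5) are $k$-states.

*2) Codebooks.* In slot $c=(k,d)$, set aside $\lceil\mu_c/\beta+\rho\rceil$ *boosted* channel uses with power $f(r_k+\beta)$. Group the other uses into blocks of length $m$, leaving fewer than $m$ unused.

Layer $j$ has a $q$-ary index vector $s_{cj}$. For every value of $(s_{c1},\dots,s_{cj})$, draw $U_j$ independently in each block, conditionally on the $U_{j-1}$ drawn for $(s_{c1},\dots,s_{c,j-1})$. For $j=J$, also draw independent Gaussian symbols for the boosted uses. Different slots have independent codebooks. A *codeword* includes all its variables $U_j$.

Let $D_{cj}(s)$ be the sum over the blocks of $\ln[p(Y|U_j)/p(Y|U_{j-1})]$, evaluated at the codeword with indices $s$. For $j=J$, add the information density of the boosted uses. Let $\bar D_{cj}$ be the mean of this quantity when that codeword is sent. Give $s_{cj}$ the size
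$$R_{cj}=\bar D_{cj}-\tau+O(1).$$
This is of order $n$, and we pad $H$ with zero columns to fit.

*3) Encoder.* In the first layer of each slot, reserve $\lceil\log_qn\rceil$ *spare* coordinates with zero columns. The coordinates of slot $c$ that are neither parity nor spare have total size at least $nx_c+\beta\rho-o(\rho)$. They carry the data that $x$ assigns to the slot.

In epoch $k$, set the parity coordinates so that the contribution of epochs $1,\dots,k$ to $Hs$ lies in the span of the later columns. This is possible by induction, uses only data that have arrived, and gives $Hs=0$ at the end.

Call a codeword *typical* if its energy and the $J$ numbers $\mathbb E[D_{cj}\mid\text{codeword}]$ are within $C_1\sqrt n$ of their means. By Chebyshev's inequality, this has probability at least $1/2$ for a large constant $C_1$. The encoder uses the first spare value that gives a typical codeword. If there is none, it sends zero.

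*4) Decoder.* At the end of epoch $t$, consider all $t$-states $u$ and all $s'$ with $Hs'=0$ that agree with the decisions for slots with deadline before $t$. Maximize
$$\Sigma_t(u,s')=\sum_{(c,j)}\big(D_{cj}(s')-R_{cj}-\tau/2\big)-\rho_1G(u). \tag{6}$$
The sum runs over the layers of pending slots that are decoded in $u$. Output the maximizing indices for the slots with deadline $t$.

**Lemma 4.** *Averaged over the codebooks, the error probability is $o(\varepsilon_n)$.*

**Proof:** See Appendix D. $\square$

For every codebook and every message, the energy is at most
$$nE_0+\sum_k\lambda_k\mu_k+O(\beta\rho)+o(\rho).$$
Let $I=\{a,\dots,b\}$ be critical. Its slots have deadlines in $I$, so the minimization defining $F(\mathbf 1_{\ge a})$ separates, and
$$F(\mathbf 1_{\ge a})=\kappa_I(v)+F(\mathbf 1_{>b}).$$
By (2), (5) and Lemma 3(a),
$$\sum_k\lambda_k\mu_k=\sum_I\pi_I\sum_{k\in I}\mu_k=\rho_1\big(\Gamma+O(\beta)\big).$$
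Letting $\beta\to0$ proves the upper bound of Theorem 1.

## IV. The Optimality of the Proposed Strategy

We now prove the lower bound. Take any sequence of codes with error probability at most $\varepsilon_n$ and energy at most $nE_0+O(\rho)$. It suffices to prove the bound along a further subsequence of any given subsequence.

Reveal epoch $k$ gradually, as the path
$$Y_k(\sigma)=\sigma X_k+Z_k(\sigma),\qquad 0\le\sigma\le1,$$
where $Z_k$ is a standard Brownian motion. The channel output is $Y_k(1)$, and the epochs are revealed in order. Let $\mathbb P$ be the resulting law. Let $W$ denote all the packets, and let $W^d$ denote those with deadline at most $d$.

For $0\le d\le M$, put $T_{kd}=(W^d,Y_1(1),\dots,Y_{k-1}(1))$ and
$$\hat X_k^d(\sigma)=\mathbb E[X_k\mid T_{kd},Y_k(\sigma)],\qquad \Lambda_k^d(\sigma)=\ln\frac{p(Y_k(\sigma)\mid X_k)}{p(Y_k(\sigma)\mid T_{kd})}.$$
These are fixed functions of $(W,Y)$, computed under $\mathbb P$ even when we change the law. For $d=-1$, use the same formulas with the prior $X_k\sim\mathcal N(0,P_kI)$:
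$$\hat X_k^{-1}=\frac{P_kY_k(\sigma)}{1+\sigma P_k},\qquad \Lambda_k^{-1}=n_kC(\sigma P_k)+\frac{\|Y_k(\sigma)\|^2}{2\sigma(1+\sigma P_k)}-\frac{\|Z_k(\sigma)\|^2}{2\sigma}. \tag{7}$$

Let $\Delta_{kd}=\hat X_k^d-\hat X_k^{d-1}$. Then $\sum_{d=0}^M\Delta_{kd}=X_k-\hat X_k^{-1}$, and a receiver that knows $W^d$ can compute $\Delta_{kd}$. The next lemma shows that these increments are nearly orthogonal and define a fluid schedule.

Given sets $\mathcal G_n$ of messages, write $\tilde{\mathbb P}=\mathbb P(\cdot\mid W\in\mathcal G_n)$. Write $A_n\simeq A_n'$ if, for each $\eta>0$, the probability $\tilde{\mathbb P}(|A_n-A_n'|>\eta n)$ is exponentially small in $n$.

**Lemma 5.** *Along a subsequence, there are sets $\mathcal G_n$ with $\mathbb P(W\in\mathcal G_n)\ge1/L$ and continuous nondecreasing functions $a_{kd}$ on $[0,1]$, with $a_{kd}(0)=0$, such that*
$$\tilde{\mathbb E}\big[\Lambda_k^{d-1}(\sigma)-\Lambda_k^d(\sigma)\big]=n\,a_{kd}(\sigma)+o(n) \tag{8}$$
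*and, for every continuous function $h$,*
$$\int_0^1h\,\langle\Delta_{kd},\Delta_{kd'}\rangle\,d\sigma\simeq2n\,\mathbf 1\{d=d'\}\int_0^1h\,da_{kd}. \tag{9}$$
*Moreover, $a_{kd}=0$ for $d<k$, and $x'_{kd}=a_{kd}(1)$ is an optimal fluid schedule.*

**Proof:** See Appendix E. $\square$

Define
$$\varphi_k(\sigma)=\frac{1+\sigma P_k}{1+P_k},\qquad v'_{kd}=2\int_0^1\varphi_k^2\,da_{kd}.$$

**Lemma 6.** *For every critical interval $I$, we have $\kappa_I(v')\ge\gamma\,\kappa_I(v)$.*

**Proof:** See Appendix F. $\square$

**Lemma 7.** *For every critical interval $I$ and every $\eta>0$, with $\tilde{\mathbb P}$-probability tending to one,*
$$\sum_{k\in I}\frac{\|X_k\|^2-n_kP_k}{\lambda_k}\ge\big(\kappa_I(v')-\eta\big)\rho .$$

**Proof:** See Appendix G. $\square$

There are finitely many critical intervals, so for large $n$ some message satisfies all these inequalities. Multiply them by $\pi_I$ and add. By (2) and Lemma 6, the energy of that message is at least
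$$nE_0+\Big(\gamma\Gamma-\eta\sum_I\pi_I\Big)\rho-O(1).$$
Letting $\eta\to0$ completes the proof of Theorem 1.

## V. Numerical Results

Two rules follow from (4). If two groups of slots are never pending together, their values of $\kappa$ add. If a slot of weight $w$ is pending throughout, adding it changes $\kappa$ to $\sqrt{w+\kappa^2}$.

*Nested packets.* Suppose each packet $i+1$ lives inside packet $i$ and has a higher rate. For $i<N$, let $w_i^-$ and $w_i^+$ be the weights of the slots of packet $i$ before and after packet $i+1$. Let $w_N$ be the weight of the innermost slot. Let $\lambda^{(i)}$ be $f'$ at the rate of packet $i$, with $\lambda^{(0)}=0$. Then
$$\kappa_N=\sqrt{w_N},\qquad \kappa_i=\sqrt{w_i^-+\Big(\kappa_{i+1}+\sqrt{w_i^+}\Big)^2},\qquad \Gamma=\sum_{i=1}^N\big(\lambda^{(i)}-\lambda^{(i-1)}\big)\kappa_i .$$
The case $N=2$ is the configuration of Possibility 4 in [3].

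*Heartbeats.* Let one bulk packet live for $2m+1$ unit epochs, and let a heartbeat packet occupy each even epoch. Choose the sizes so that the SNR is $1$ in odd epochs and $3$ in even epochs. The weights are $w=3/8$ and $s^2=15/32$. The value for the whole interval is given by
$$\kappa^{(0)}=\sqrt w,\qquad \kappa^{(j)}=\sqrt{w+(s+\kappa^{(j-1)})^2},$$
and $\Gamma=4\kappa^{(m)}+4ms$. The heartbeats alone would have coefficient $8ms$. The table lists what the bulk packet adds. Its first two rows use the single-codeword coefficient $\lambda\sqrt{\ell V}$ [7].

| Coding of the bulk packet | $m=1$ | $m=2$ | $m=4$ | $m=8$ | Growth |
|---|---|---|---|---|---|
| One codeword per fragment | 4.90 | 7.35 | 12.25 | 22.05 | $m$ |
| One codeword across all fragments | 3.46 | 4.24 | 5.48 | 7.35 | $\sqrt m$ |
| Optimal (Theorem 1) | 3.00 | 3.35 | 3.81 | 4.37 | $\ln m$ |

For the last growth rate, note that $\kappa^{(j)}-\kappa^{(j-1)}-s=w/(\kappa^{(j)}+\kappa^{(j-1)}+s)$. This gives first $\kappa^{(j)}=js+O(\ln j)$, and then
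$$\kappa^{(m)}=ms+\frac{w}{2s}\ln m+O(1).$$

## VI. Conclusion

We bounded the second-order minimum energy, over all causal codes, for packets with arbitrary arrivals and deadlines in the moderate deviations regime. The bounds coincide when no epoch is shared, and their ratio tends to one at low SNR for every instance. The exact constant for instances with shared epochs at a fixed SNR is not determined here. The codes are random and use very long blocks, so efficient constructions also remain to be found.

## Appendix A: Proof of Lemma 1

Fix $I$ and $y>0$. Among the optimal fluid schedules that minimize the objective in (3), choose one, $x''$, that maximizes $\sum kd\,x''_{kd}$.

Suppose it sends data with deadline $d'$ in epoch $k$, while data with deadline $d<d'$, already available in epoch $k$, wait until epoch $k'>k$. Both packets are alive in both epochs. Hence $r_k=r_{k'}$, and the two epochs are both inside or both outside $I$.

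Exchange equal amounts of these data. Write $y[k,d]=y_k+\dots+y_d$. By convexity,
$$\frac1{y[k,d]}+\frac1{y[k',d']}\le\frac1{y[k,d']}+\frac1{y[k',d]},$$
so the objective does not increase. But $\sum kd\,x''_{kd}$ increases, a contradiction. Thus $x''$ is the EDF schedule $x$. Taking the infimum over $y>0$ proves the lemma. $\square$

## Appendix B: Proof of Lemma 2

Let $\xi$ be standard normal, let $\theta$ be large, and put $\delta=\Pr(\xi>\theta)$. For $h=0,1,\dots$ we construct a block length $m_h$ and a variable $U^h$ such that $\iota^h=\ln[p(Y|X)/p(Y|U^h)]$ has exponential moments near zero and
$$0<\operatorname{Var}\iota^h\le m_h,\qquad \operatorname{Var}e^h\le2m_h/\theta^2,\qquad\text{where } e^h=\iota^h-(1-\delta)^h\iota_0. \tag{10}$$
Here $\iota_0$ is the information density of the whole block. Start with $m_0=1$ and $U^0$ constant, for which $\operatorname{Var}\iota^0=P/(1+P)$.

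*The step.* Take $b$ independent copies of stage $h$ and collect them as $(U,X,Y)$. Let $S$ be the sum of the copies of $\iota^h$, and let $\nu^2=\operatorname{Var}\iota^h$. Put
$$K=\big\lceil\exp(\mathbb ES+\theta\nu\sqrt b)\big\rceil,\qquad R=\ln K .$$
Since $\mathbb ES\ge0$, rounding changes $R$ by at most $\ln2$. Form a list of $K$ vectors, with $X$ in a uniformly random position and the other entries drawn independently from the law of $X$ given $U$. Let $U^{h+1}$ consist of $U$ and the list, and put $m_{h+1}=bm_h$.

Given $U^{h+1}$, the position of $X$ is uniform. Hence
$$\iota^{h+1}=-\ln\big(e^{-R}+e^{-S}T/K\big),$$
where $T$ is the sum of $p(Y|X')/p(Y|U)$ over the other entries $X'$, and $\mathbb ET=K-1$. It follows that $\mathbb E\,e^{\min(S,R)-\iota^{h+1}}\le2$. Also $\iota^{h+1}\le R$, and
$$\mathbb E\,e^{\iota^{h+1}-S}=\mathbb E\,\frac{p(Y|U)}{p(Y|U^{h+1})}=1 .$$
Together these give
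$$\mathbb E\exp\big|\iota^{h+1}-\min(S,R)\big|\le4. \tag{11}$$
In particular, $\iota^{h+1}$ has exponential moments near zero.

*The variances.* Let $\psi(z)=\min(z,\theta)-(1-\delta)z=\delta z-(z-\theta)_+$. Then $\operatorname{Cov}(\psi(\xi),\xi)=0$. Since $\Pr(\xi>\theta+z)\le\delta e^{-\theta z}$ for $z\ge0$,
$$\operatorname{Var}\psi(\xi)\le\mathbb E(\xi-\theta)_+^2\le2\delta/\theta^2 .$$

Now $e^{h+1}=\iota^{h+1}-(1-\delta)S+(1-\delta)\sum e^h$, where the sum runs over the copies. Let $b\to\infty$. The central limit theorem applies to $(S,\sum e^h)$, with convergence of second moments. In the limit, $\psi(\xi)$ is uncorrelated with every variable that is jointly Gaussian with $\xi$. Since $\psi$ is Lipschitz, (11) gives
$$\frac{\operatorname{Var}e^{h+1}}b\to\nu^2\operatorname{Var}\psi(\xi)+(1-\delta)^2\operatorname{Var}e^h\le\frac{2m_h}{\theta^2}\big(\delta+(1-\delta)^2\big)<\frac{2m_h}{\theta^2}.$$
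Likewise, $\operatorname{Var}\iota^{h+1}/b\to\nu^2\operatorname{Var}\min(\xi,\theta)\in(0,\nu^2)$. So (10) holds at stage $h+1$ for large $b$.

*The layers.* The case $J=1$ is trivial. Otherwise choose $h_1\le\dots\le h_{J-1}$ with $|(1-\delta)^{h_j}-(1-j/J)|\le\delta$, and stop at stage $h_{J-1}$. Let $U_j$ consist of all copies of $U^{h_j}$ in that stage, and let $U_J=(U_{J-1},X)$. The standard deviation of $\iota_j-(1-j/J)\iota_0$ is at most $(\sqrt2/\theta+\delta)\sqrt m$. This is at most $\eta\sqrt m$ for large $\theta$. $\square$

## Appendix C: Proof of Lemma 3

*Step 1: an inequality for $F$.* Let $u$ be a $t$-state and let $y$ attain $F(u)$. Every slot with $u_c>0$ has $d\ge t$. We may therefore move the mass of $y_1,\dots,y_{t-1}$ onto $y_t$.

For a pending slot put $z_c=y_{t+1}+\dots+y_d$ and $u'_c=u_cz_c/(y_t+z_c)$. For the other slots put $u'_c=u_c$. For pending slots,
$$\frac{u_c^2}{y_t+z_c}=\frac{(u_c-u'_c)^2}{y_t}+\frac{u_c'^2}{z_c}.$$
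Hence
$$F(u)\ge\tfrac12\big(y_t+\|u-u'\|_v^2/y_t\big)+F(u')\ge\|u-u'\|_v+F(u'),$$
and $u'_c=0$ for all slots with deadline $t$.

Take $J\ge4\|\mathbf 1\|_v/\beta$ and round $u'$ down to a $t$-state. Since $F$ is monotone,
$$F(u)-F(u')\ge\|u-u'\|_v-\beta/4. \tag{12}$$

*Step 2: a network.* Fix a small $h>0$ and a large integer $Z$. Put $g(j)=1/(2h(j+1))$ for integers $j\ge0$. The network has a node for each layer, nodes $(t,i)$ for $1\le t\le M$ and $1\le i\le Z$, and a sink. A label $(t,j)$ with $j>Z$ means the sink. The edges are as follows.

- $(t,i)\to(t,i-1)$ for $i>1$, and $(t,i)\to(t+1,i)$ for $t<M$, with infinite capacity.
- $(M,i)\to$ sink, with capacity $h/2$.
- For each slot $c=(k,d)$ with $k\ge2$ and all $j>i$, an edge $(k-1,i)\to(d,j)$ with capacity $v_c[g(j-i-1)-2g(j-i)+g(j-i+1)]$.
- From the $l$-th last layer of slot $c=(k,d)$ to each $(d,j)$ with $j\ge1$, an edge with capacity $v_c(2l-1)J^{-2}[g(j-1)-g(j)]$.
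- From the last layer of each slot to the sink, an edge with capacity $\beta$.

The network is acyclic. The capacities are nonnegative because $g$ is decreasing and convex.

Consider a finite cut that separates the layers undecoded in $u$ from the sink. The other layers have no incoming edges and can be placed on the sink side. The infinite edges force the remaining source-side nodes to be $\{(t,i):i\le z_t\}$, where $0=z_0\le z_1\le\dots\le z_M\le Z$. The sums telescope, and the capacity of the cut is
$$\frac{hz_M}2+\sum_cv_c\big[g(z_d-z_{k-1})-(1-u_c^2)g(z_d)\big]+\beta|\operatorname{supp}u|. \tag{13}$$
Since $g(z_d)\le g(z_d-z_{k-1})$, this is at least
$$\frac{hz_M}2+\sum_cv_cu_c^2\,g(z_d-z_{k-1})+\beta|\operatorname{supp}u|. \tag{14}$$

Now let $u$ be a $t$-state. Setting $z_1=\dots=z_{t-1}=0$ does not increase (14). After this change, each slot has $z_{k-1}=0$ or $u_c=1$, so (13) equals (14). Thus the minimum cut is the minimum of (14).

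Put $y_j=h(z_j-z_{j-1})$. Using the vector $(y_j+h)_j$ in (3) shows that (14) is at least $F(u)+\beta|\operatorname{supp}u|-Mh/2$. Rounding up a minimizer in (3) gives the matching upper bound, with $+Mh/2$, once $Z$ is large.

*Step 3: ranks.* Replace the infinite capacities by a large number and round all capacities to multiples of $1/A$. For suitable $h$, $Z$ and $A$, the minimum cut $G(u)$ satisfies
$$\big|G(u)-F(u)-\beta|\operatorname{supp}u|\big|\le\beta/8 \tag{15}$$
for all $t$ and all $t$-states $u$.

Split each edge into parallel edges of capacity $1/A$. An edge leaving a layer carries a free symbol of that layer. Any other edge carries a linear combination of the symbols entering its tail. Let $H_0$ map the free symbols to the symbols entering the sink.

The rank of the columns of a set of layers is at most the number of edges in a minimum cut. By Menger's theorem, routing along edge-disjoint paths attains this number. A minor of that size is therefore a nonzero polynomial in the coefficients. Over a large field, one choice of coefficients makes all these finitely many minors nonzero, as in [17]. So the ranks are $A\,G(u)$.

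Part (a) follows from (15). In part (b), the support of $u'$ is strictly smaller than that of $u$, so (12) and (15) give the claim. $\square$

## Appendix D: Proof of Lemma 4

Fix the messages, and let $s$ be the transmitted indices. We exclude three events.

*No typical codeword.* Each slot has at least $n$ independent candidates. This event has probability $O(2^{-n})$.

*Large noise.* Let $\xi_{cj}=D_{cj}(s)-\mathbb E[D_{cj}(s)\mid\text{codeword}]$. We require, for all states $u'\le u$, that
$$\sum\xi_{cj}\ge-\rho\big(\|u-u'\|_v+\beta/4\big), \tag{16}$$
where the sum runs over the layers decoded in $u'$ but not in $u$.

The selected codeword of each slot has density at most $2$ with respect to a fresh random codeword. So, up to a constant factor, we may bound the failure probability for fresh codewords.

In one block, $\mathbb E\operatorname{Var}(\iota_0\mid X)=mV(P_k)$. By Lemma 2, $l$ consecutive layers contribute a variance of at most $m(l\sqrt{V(P_k)}/J+2\eta)^2$ per block. The boosted uses contribute $O(\rho)=o(n)$ in total. For small $\eta$ and large $n$, the sum in (16) therefore has variance at most $n(\|u-u'\|_v+\beta/8)^2$.

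This sum consists of $O(n)$ independent centered terms, drawn from finitely many laws with exponential moments. Since $\rho=o(n)$, the Chernoff bound gives a failure probability of at most
$$\exp\Big[-(1-o(1))\,L\,\frac{(\|u-u'\|_v+\beta/4)^2}{(\|u-u'\|_v+\beta/8)^2}\Big]=o(\varepsilon_n).$$

*A wrong index scores well.* First fix the spare values, so that $s$ is deterministic. Let $(u,s')$ be a candidate at time $t$ that is correct on the slots with $d<t$ and wrong on some layer decoded in $u$. In each pending slot, keep only the decoded layers before the first disagreement. This defines a $t$-state $u''\ge u$.

Let $\mathcal B$ be the nonempty set of layers decoded in $u$ but not in $u''$, and put
$$\Theta=\sum_{\mathcal B}R_{cj}-\rho_1\big[G(u'')-G(u)\big].$$
The contribution of $\mathcal B$ to $H(s'-s)$ must lie in the span of the columns undecoded in $u$. So, for given $u$ and $u''$, there are at most $e^\Theta$ possible restrictions of $s'$ to $\mathcal B$.

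For each restriction, the layers in $\mathcal B$ are independent of the output given the common earlier layers. Hence $\mathbb E\exp\sum_{\mathcal B}D_{cj}(s')=1$. By (6),
$$\Sigma_t(u,s')-\Sigma_t(u'',s)\le\sum_{\mathcal B}D_{cj}(s')-\Theta-\tau/2 .$$
By Markov's inequality and a union bound, this difference is nonnegative for some $s'$ with probability at most $e^{-\tau/2}$. A further union bound over $t$, $u$, $u''$ and the $n^{O(1)}$ spare values gives $o(\varepsilon_n)$.

*Conclusion.* Outside these events, argue by induction on $t$. A maximizer $(u,s')$ of (6) agrees with $s$ on all layers decoded in $u$. Suppose $u_c>0$ for a slot with deadline $t$, and take $u'$ from Lemma 3(b). Typicality gives $D_{cj}(s)-R_{cj}-\tau/2\ge\xi_{cj}$ for large $n$. By (16),
$$\Sigma_t(u',s)-\Sigma_t(u,s)\ge\rho\beta/4-O(1)>0,$$
a contradiction. So every slot with deadline $t$ is decoded fully and correctly. $\square$

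## Appendix E: Proof of Lemma 5

*Step 1: the sets $\mathcal G_n$.* Itô's formula, applied to the likelihood ratio, gives
$$\Lambda_k^d(\sigma)=\int_0^\sigma\langle X_k-\hat X_k^d,dZ_k\rangle+\frac12\int_0^\sigma\|X_k-\hat X_k^d\|^2. \tag{17}$$
For $d\ge0$, all the vectors $X_k$ and $\hat X_k^d$ have norm $O(\sqrt n)$. Call the functions $\sigma\mapsto\mathbb E[\Lambda_k^d(\sigma)\mid W]/n$, $d\ge0$, together with the numbers $\|X_k\|^2/n_k$, the *profile* of $W$. By (17), the functions are uniformly Lipschitz and vanish at $0$. So all profiles lie in one compact set.

Along a subsequence, the law of the profile converges. Pick a point in the support of the limit, with functions $R_{kd}$ and powers $p_k$. Each neighbourhood of this point has probability bounded away from zero for large $n$. Since $L\to\infty$, we can shrink the neighbourhoods slowly and obtain sets $\mathcal G_n$ of probability at least $1/L$ on which the profile converges uniformly.

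Then $\tilde{\mathbb P}\le L\,\mathbb P$, so exponentially small probabilities under $\mathbb P$ remain so under $\tilde{\mathbb P}$. Until Step 4, use $p_k$ in place of $P_k$ in (7). Put
$$R_{k,-1}(\sigma)=\ell_kC(\sigma p_k),\qquad a_{kd}=R_{k,d-1}-R_{kd}.$$
This gives (8).

*Step 2: concentration.* For $d\ge0$, Bayes' rule gives
$$\Lambda_k^d(\sigma)=\ln\mathbb P(W\mid T_{kd},Y_k(\sigma))-\ln\mathbb P(W\mid T_{kd}).$$
The gradient of each term in the observations is the input minus a posterior mean, which has norm $O(\sqrt n)$. An $l$-Lipschitz function of a standard Gaussian vector deviates from its mean by $z$ with probability at most $2e^{-z^2/2l^2}$ [20]. Applying this given $W$ yields
$$\Lambda_k^d(\sigma)\simeq nR_{kd}(\sigma). \tag{18}$$
For $d=-1$, (18) follows from (7) and chi-square tail bounds.

*Step 3: orthogonality.* A continuous martingale started at zero, with quadratic variation at most $w$, exceeds $z$ in absolute value with probability at most $2e^{-z^2/2w}$. Also, $\sup_\sigma\|\hat X_k^{-1}\|=O(\sqrt n)$ outside an exponentially small event. By stopping, the stochastic integral in (17) is $\simeq0$. Thus
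$$\int_0^\sigma\|X_k-\hat X_k^d\|^2\simeq2nR_{kd}(\sigma)\qquad(d\ge-1). \tag{19}$$

For $d\ge0$, the innovation $N^d=Y_k-\int\hat X_k^d$ is a Brownian motion under $\mathbb P$ in the filtration of $W^d$ and the observations [21]. Let $0\le d'\le d$ and let $h$ be a bounded deterministic function. Then $h\Delta_{kd'}$ is adapted to this filtration, and
$$\int h\langle\Delta_{kd'},X_k-\hat X_k^d\rangle\,d\sigma=\int h\langle\Delta_{kd'},dN^d\rangle-\int h\langle\Delta_{kd'},dZ_k\rangle\simeq0, \tag{20}$$
because the martingale bound applies to each integral in its own filtration.

Subtracting (20) for $d-1$ and $d$ proves (9) for $d'<d$. Taking $d'=d$ in (20) and using (19) gives
$$\int_0^\sigma\|\Delta_{kd}\|^2\simeq2n\,a_{kd}(\sigma).$$
So $a_{kd}$ is nondecreasing. Approximating $h$ by step functions proves (9) for $d=d'$.

*Step 4: the schedule.* Let $W_{(d)}$ be the packets with deadline exactly $d$, and let $B_{(d)}$ be their total size. By the chain rule,
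$$\sum_{k\le j}\big(\Lambda_k^{d-1}(1)-\Lambda_k^d(1)\big)=\ln\frac{\mathbb P(W_{(d)}\mid W^{d-1},Y_1(1),\dots,Y_j(1))}{\mathbb P(W_{(d)})}. \tag{21}$$
Packets that have not arrived are independent of the observations. Hence $\sum_{k\le j}a_{kd}(1)$ is at most the total size of the packets with deadline $d$ that have arrived by the start of epoch $j$.

For $j=d$, the event that $W_{(d)}$ is decoded correctly while its posterior is below $e^{-\eta n}$ has probability at most $e^{-\eta n}$. So (21) is at least $n(B_{(d)}-\eta)$, except with $\tilde{\mathbb P}$-probability $L(\varepsilon_n+e^{-\eta n})\to0$. By (18), $\sum_{k\le d}a_{kd}(1)=B_{(d)}$.

Thus $(a_{kd}(1))_{k\le d}$ is a fluid schedule. Since $\sum_{d=0}^Ma_{kd}(1)=\ell_kC(p_k)$, its energy is at most $\sum_k\ell_kp_k\le E_0$. Both inequalities must be equalities. So the schedule is optimal, $p_k=P_k$, and $a_{kd}=0$ for $d<k$. $\square$

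## Appendix F: Proof of Lemma 6

Fix an epoch $k$ and write $P=P_k$. We show that for all $d$,
$$\sum_{d'\le d}v'_{kd'}\ge\gamma^2\sum_{d'\le d}v_{kd'}(x'). \tag{22}$$

Suppose $k$ is not shared. Then only one function $a_{kd}$ is nonzero, and it equals $\ell_kC(\sigma P)$. For that $d$,
$$v'_{kd}=\ell_k\int_0^1\frac{P(1+\sigma P)}{(1+P)^2}\,d\sigma=\ell_kV(P)=v_{kd}(x').$$

Now suppose $k$ is shared, and put $\alpha(\sigma)=\sum_{d'\le d}a_{kd'}(\sigma)$. Let $D(\sigma)$ be the conditional divergence, under $\tilde{\mathbb P}$, of $Y_k(\sigma)$ given $T_{kd}$ from $\mathcal N(0,\sigma(1+\sigma P)I)$. It differs from $\tilde{\mathbb E}[\Lambda_k^{-1}(\sigma)-\Lambda_k^d(\sigma)]$ by a conditional divergence of $\tilde{\mathbb P}$ from $\mathbb P$, which lies in $[0,\ln L]$. By (8), $D(\sigma)=n\alpha(\sigma)+o(n)$.

The vector $Y_k(\sigma)-\sigma Y_k(1)$ is Gaussian and independent of $(W,T_{kd},Y_k(1))$. After normalization, the passage from $Y_k(1)$ to $Y_k(\sigma)$ is therefore the kernel $z\mapsto\sqrt\zeta\,z+\sqrt{1-\zeta}\,\xi$, with $\xi$ standard normal and
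$$\zeta(\sigma)=\frac{\sigma(1+P)}{1+\sigma P}.$$
This kernel multiplies the divergence from the standard Gaussian by at most $\zeta$. That is the entropy decay given by the Gaussian logarithmic Sobolev inequality [20]. Hence $\alpha(\sigma)\le\zeta(\sigma)\alpha(1)$.

Since $\varphi_k$ is increasing, integration by parts gives
$$2\int_0^1\varphi_k^2\,d\alpha\ge2\alpha(1)\int_0^1\varphi_k^2\,d\zeta=\frac{2\alpha(1)}{1+P}=\frac{2r_k}{\sinh2r_k}\cdot\frac{V(P)}{r_k}\,\alpha(1).$$
The last step uses $(1+P)V(P)=\sinh2r_k$. This proves (22).

The coefficient $1/(y_k+\dots+y_d)$ in (3) is positive and nonincreasing in $d$. Summation by parts and (22) give $\kappa_I(v')\ge\kappa_I(\gamma^2v(x'))=\gamma\,\kappa_I(v(x'))$. Lemma 1 finishes the proof. $\square$

## Appendix G: Proof of Lemma 7

*Step 1: a worse channel.* Fix $\theta\in(0,1)$. Let $\omega$ be $\sqrt\theta$ times a maximizer in (4) for $v'$, with $\omega_{kd}=0$ whenever $v'_{kd}=0$ or $k\notin I$. In epoch $k$ define the drift
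$$b_k(\sigma)=\frac\rho n\,\varphi_k(\sigma)\sum_{d\ge k}\omega_{kd}\,\Delta_{kd}(\sigma).$$
It is adapted, and $\|b_k\|^2=O(L)$ surely. By Girsanov's theorem [21], there is a law $\mathbb P'$ under which $W$ is distributed as under $\tilde{\mathbb P}$, and the processes $Z_k'=Z_k+\int b_k$ are standard Brownian motions independent of $W$.

We use the following consequence twice. Suppose a law $\mathbb P''$ differs from $\mathbb P'$ by an adapted drift $b''$ with $\|b''\|^2=O(L)$. Under $\mathbb P'$, the logarithm of $d\mathbb P'/d\mathbb P''$ is $\frac12\int\|b''\|^2$ plus a centered term of variance $O(L)$. If $\frac12\int\|b''\|^2\le\theta_1L$ with $\mathbb P'$-probability tending to one, and $\theta_2>\theta_1$, then
$$\mathbb P''(\mathcal A_n)\le e^{-\theta_2L}\quad\text{implies}\quad\mathbb P'(\mathcal A_n)\to0. \tag{23}$$
Take $\mathbb P''=\tilde{\mathbb P}$. Since $L=o(n)$, relation (9) also holds in $\mathbb P'$-probability, with error $o(n)$.

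*Step 2: the packets can still be decoded.* Fix $t$. Write $b_k=b_k^{<t}+b_k^{\ge t}$, according to whether $d<t$ or $d\ge t$. A receiver that knows $W^{t-1}$ can compute $b_k^{<t}$ and add it back. For $k\le t$ it obtains
$$Y_k^{(t)}=Y_k(1)+\int_0^1b_k^{<t}=X_k+Z_k'(1)-\int_0^1b_k^{\ge t}.$$
By (9), in $\mathbb P'$-probability,
$$\frac12\sum_{k\le t}\int_0^1\|b_k^{\ge t}\|^2=L\sum_{k\le t\le d}v'_{kd}\omega_{kd}^2+o(L)\le\theta L+o(L).$$

Let $\mathbb P''$ be the law that removes this remaining drift. Under $\mathbb P''$, the vectors $Y_k^{(t)}$ are outputs of the original channel. The original decoder for deadline $t$, applied to them, errs with probability at most $L\varepsilon_n=e^{-(1-o(1))L}$. By (23), its error probability under $\mathbb P'$ tends to zero.

Apply this for $t=1,2,\dots$ in turn. Let $W_I$ be the packets whose life times lie in $I$. Then some function of the observed path, up to the end of $I$, equals $W_I$ with $\mathbb P'$-probability tending to one.

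*Step 3: counting.* The packets $W_I$ have total size $B_I=\sum_{k\in I}\ell_kr_k$. Consider $W$ and the path up to the end of $I$. Let $\mathbb Q$ agree with $\tilde{\mathbb P}$ on $W$ and on the epochs before $I$. In the epochs of $I$, let it generate the path from independent inputs $\mathcal N(0,P_kI_{n_k})$.

The packets $W_I$ have not arrived before $I$. So the decoder of Step 2 is correct with $\mathbb Q$-probability at most $Le^{-nB_I}$. It follows that $\ln(d\mathbb P'/d\mathbb Q)\ge nB_I-\sqrt n$ with $\mathbb P'$-probability tending to one. Moreover,
$$\ln\frac{d\mathbb P'}{d\mathbb Q}=\ln\frac{d\mathbb P'}{d\tilde{\mathbb P}}+\sum_{k\in I}\Lambda_k^{-1}(1),$$
and the first term is $O(L)$ in probability. Therefore, in $\mathbb P'$-probability,
$$\sum_{k\in I}\Lambda_k^{-1}(1)\ge nB_I-o(\rho). \tag{24}$$

*Step 4: the information lost.* All estimates below hold in $\mathbb P'$-probability. Put $\beta_k(\sigma)=\int_0^\sigma b_k$. Then $Y_k(1)=X_k+Z_k'(1)-\beta_k(1)$ and $\|\beta_k\|^2=O(L)$. Expanding (7) gives
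$$\Lambda_k^{-1}(1)=n_kr_k+\frac{\|X_k\|^2-n_kP_k}{\lambda_k}-\frac{\langle\beta_k(1),X_k-P_kZ_k'(1)\rangle}{1+P_k}+O(\sqrt n+L). \tag{25}$$
Integration by parts gives
$$\langle\beta_k(1),Z_k'(1)\rangle=\int_0^1\langle b_k,Z_k'\rangle\,d\sigma+\int_0^1\langle\beta_k,dZ_k'\rangle,$$
and the last integral is $O(\sqrt L)$. Also,
$$X_k-P_kZ_k'(\sigma)=(1+\sigma P_k)\big(X_k-\hat X_k^{-1}(\sigma)\big)-P_k\beta_k(\sigma).$$
Using $X_k-\hat X_k^{-1}=\sum_d\Delta_{kd}$ and (9), we obtain
$$\frac{\langle\beta_k(1),X_k-P_kZ_k'(1)\rangle}{1+P_k}=\int_0^1\varphi_k\langle b_k,X_k-\hat X_k^{-1}\rangle\,d\sigma+O(L)=\rho\sum_dv'_{kd}\omega_{kd}+o(\rho).$$
Insert this in (25), sum over $k\in I$, and compare with (24). The result is
$$\sum_{k\in I}\frac{\|X_k\|^2-n_kP_k}{\lambda_k}\ge\rho\sqrt\theta\,\kappa_I(v')-o(\rho).$$
The left side depends only on $W$, which has the same law under $\mathbb P'$ and $\tilde{\mathbb P}$. Taking $\theta$ close to one proves the lemma. $\square$
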